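# Necessary and Sufficient Conditions for the Local Convergence of a Gradient Flow in Constrained Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the gradient flow of Wang, Yang and Teo for equality constrained optimization converges locally. The flow is not modified, no rank condition is imposed, and solutions are taken in the sense of Krasovskii or Filippov. For $C^2$ data, a feasible point is asymptotically stable if and only if it is a local minimizer and an isolated rest point. For subanalytic $C^2$ data, an arcwise form of Thom's regularity condition is the weakest assumption on the constraints under which strict local minimizers are asymptotically stable for every objective. It holds for any single constraint and at any isolated failure of linear independence. For analytic constraints and a $C^4$ objective, exponential stability is equivalent to constant rank together with the second order sufficient conditions. At any other asymptotically stable feasible point, some nearby solutions do not converge at the rate $O(t^{-\alpha})$ for any $\alpha>1/2$. The two level time discretization, with small, vanishing, nonsummable steps and a cap on its Jacobian term, converges locally at every asymptotically stable feasible point.

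## 1 Introduction

Constraints with linearly dependent gradients are common in nonlinear programming. They arise from redundant equations, complementarity conditions and determinant constraints. Most convergence theories exclude them by assuming the linear independence constraint qualification (LICQ) or a similar condition.

Gradient flow methods replace an optimization problem by a differential equation (cf., for example, [9, 19, 20, 22]). Wang, Yang and Teo [21] defined the multiplier through a pseudo-inverse, so that their vector field makes sense at every point, and they discretized it with a splitting parameter $\theta$. Their convergence theory rests on LICQ and the second order sufficient conditions. They observed numerically that the method also works when these assumptions fail [21, Remark 2.1].

The same field has since been studied as the landing or orthogonal directions field [1, 18]. Schechtman et al. [18] proved that cluster points are stationary when the constraint Jacobian has full rank on a compact tube around the feasible set. Goyens and Feppon [11] related the method to sequential quadratic programming and gave a globally convergent line search, again under full rank. For a closely related flow, Allibhoy and Cortés [3] proved the stability of isolated and non-isolated minimizers under constraint qualifications. Quan and Cai [17] treated singular points by changing the projection and starting from feasible points. Without constraints, the stable points of analytic gradient systems were characterized by Absil and Kurdyka [2]. We know of no such characterization for the flow of [21] where the rank of the Jacobian varies.

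In this paper we replace the sufficient conditions of [21, Theorem 2.1] by necessary and sufficient ones, for the same flow. Theorem 2.1 characterizes asymptotic stability for arbitrary $C^2$ data. Theorem 2.2 identifies, for subanalytic data, exactly those constraints for which every strict local minimizer is asymptotically stable. They include all constraints that violate LICQ at only finitely many feasible points, the case raised in [21, Remark 2.1], even when no Lagrange multiplier exists. Theorem 2.3 characterizes exponential stability for analytic constraints and $C^4$ objectives, and shows that the next possible rate is $t^{-1/2}$. We then extend the convergence theorem for the discrete scheme [21, Theorem 3.1], consider inequality constraints, and discuss three test problems.

## 2 Problems with equality constraints

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1}$$

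where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. We call it **Problem 1** and denote its feasible set by $\mathcal F$. As in [21], $f_x$ is the gradient of $f$, $g_x$ is the $m\times n$ Jacobian of $g$, and $L(x,u)=f(x)+u^\top g(x)$. Constants $c,C>0$ may change from line to line.

For a fixed $\tau>0$, the flow of [21] is

$$\dot x=\phi(x):=-L_x(x,u^0(x)),\qquad u^0=(g_x^\top)^+(\tau g_x^\top g-f_x). \tag{2}$$

Let $Q(x)$ be the orthogonal projector onto $\ker g_x(x)$, and put $p=Qf_x$ and $V=\frac12\|g\|^2$. Then

$$\phi=-p-\tau V_x,\qquad \|p(x)\|=\min_u\|L_x(x,u)\|. \tag{3}$$

The term $p$ is locally bounded, but it may jump where the rank of $g_x$ changes. Let $\mathcal P(x)$ be the convex hull of all limits of $p(x_j)$ with $x_j\to x$, constant sequences included. A *solution* is a locally absolutely continuous function satisfying, almost everywhere,

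$$\dot x\in-\mathcal P(x)-\tau V_x(x). \tag{4}$$

These are the Krasovskii solutions of (2), and they include all classical solutions. They exist from every initial point and can be continued as long as they stay bounded [10].

Let $\pi(x)$ be the smallest norm of the limits above. This function is lower semicontinuous. Since $g_xp=0$ and $f_x^\top p=\|p\|^2$, taking limits and convex combinations gives

$$g_x(x)v=0,\qquad f_x(x)^\top v\ge\pi(x)^2\qquad\text{for all } v\in\mathcal P(x). \tag{5}$$

Hence every solution satisfies

$$\dot g=-\tau g_xV_x,\qquad \dot V=-\tau\|V_x\|^2,\qquad \dot f\le-\pi^2-\tau f_x^\top V_x. \tag{6}$$

We call $x$ a *rest point* if $\pi(x)=0$ and $V_x(x)=0$. By (5), this means that the constant function $x$ is a solution. Define

$$\mathcal N(x)=\Big\{\lim_{j\to\infty}g_x(x_j)^\top u_j:\ x_j\to x,\ u_j\in\mathbb R^m\Big\}.$$

By (3), a feasible point $x$ is a rest point if and only if

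$$f_x(x)\in\mathcal N(x). \tag{7}$$

This is the approximate Karush–Kuhn–Tucker condition, which holds at every local minimizer without any constraint qualification [4].

All results below also hold for Filippov solutions. These form a subclass of our solutions and exist from every point. Moreover, $\|p\|$ is upper semicontinuous by (3), so the sets $\{\|p\|<\varepsilon\}$ are open and every rest point is a constant Filippov solution.

A point $x^*$ is *asymptotically stable* if, for each $\varepsilon>0$, all solutions starting sufficiently close to $x^*$ stay within distance $\varepsilon$ of it and converge to it. It is *exponentially stable* if they satisfy $\|x(t)-x^*\|\le Ce^{-ct}\|x(0)-x^*\|$.

Some results require *subanalytic* data, meaning functions whose restrictions to closed balls are globally subanalytic. Analytic and semialgebraic functions have this property. Globally subanalytic sets and functions will be called *definable*. We use the following facts from [8, 14, 15].

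- **(S1)** Definability is preserved by differentiation, Boolean operations and projections. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(S2)** A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable arc in that set.
- **(S3)** For small $s>0$, a definable function $\psi(s)$ is zero or is given by a convergent Puiseux series. In particular $s\psi'(s)=O(|\psi(s)|)$, and $s\psi'(s)\to0$ if $\psi$ is bounded.
- **(S4)** If $\psi_1,\psi_2$ are continuous and definable on a compact set and have the same zeros, then $|\psi_1|^M\le C|\psi_2|$ for some $M>1$.
- **(S5)** If $\psi$ is subanalytic and $C^1$, each point $\bar x$ has a neighborhood on which $\|\psi_x\|\ge|\psi-\psi(\bar x)|^\nu$ for some $\nu\in(0,1)$.

Our first theorem characterizes local convergence for arbitrary $C^2$ data.

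**Theorem 2.1** *A feasible point $x^*$ is asymptotically stable if and only if it is a local minimizer of Problem 1 and an isolated rest point. In this case it is a strict local minimizer. If, in addition, $f$ and $g$ are subanalytic, there is $\alpha>0$ such that $\|x(t)-x^*\|=O(t^{-\alpha})$ for all solutions starting near $x^*$.*

PROOF. Let $x^*$ be asymptotically stable. Rest points are constant solutions, so there is no other rest point near $x^*$. By (6), a solution starting at a feasible point $x_0$ remains feasible, and $f$ does not increase along it. If $x_0$ is near $x^*$, this solution converges to $x^*$, and so $f(x_0)\ge f(x^*)$. Thus $x^*$ is a local minimizer, and hence a rest point.

For the converse we construct a $C^2$ Lyapunov function. Put $F=f-f(x^*)$. Choose a closed ball $B$ centered at $x^*$ that contains no other rest point, with $|F|\le1$ and $V\le1$ on $B$, and $F\ge0$ on $B\cap\mathcal F$. A feasible interior point of $B$ with $F=0$ is a local minimizer, hence a rest point. After halving the radius, we therefore have $F>0$ on $(B\cap\mathcal F)\setminus\{x^*\}$. This also proves strictness.

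The function $D=\pi^2+\|V_x\|^2$ is lower semicontinuous and positive on $B\setminus\{x^*\}$. Consequently,

$$d(s)=\min\big\{1,\ \inf\{D(x):x\in B,\ \max(F(x),V(x))\ge s\}\big\}$$

is positive and nondecreasing for $s>0$. For a small $\varepsilon\in(0,1/2]$, put

$$\chi(s)=\frac{\varepsilon}{2}\int_0^s(s-r)^2d(r)\,dr\quad(s>0),\qquad \chi(s)=0\quad(s\le0).$$

Then $\chi$ is $C^2$, and on $(0,1]$ we have $0<\chi\le\varepsilon d$ and $0\le\chi'\le\varepsilon$. Define

$$W=V+\chi(V)F+\int_0^F\chi(s)\,ds,\qquad \omega=\chi(V)+\chi(F). \tag{8}$$

Since $\chi(V)|F|\le V/2$, both functions vanish at $x^*$ and are positive elsewhere in $B$. The definition of $d$ gives $\omega\le2\varepsilon\min(1,D)$. Also,

$$W_x=(1+\chi'(V)F)V_x+\omega f_x.$$

Let $K$ bound $\|f_x\|$ on $B$. For $x\in B$ and $v\in\mathcal P(x)$, (5) yields

$$\begin{aligned}
W_x^\top(v+\tau V_x)&\ge\frac\tau2\|V_x\|^2+\omega\pi^2-\tau K\omega\|V_x\|\\
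&\ge\frac\tau4\|V_x\|^2+\omega\pi^2-\tau K^2\omega^2.
\end{aligned}$$

Choose $\varepsilon$ so that $2\varepsilon\le\tau/4$ and $1/(2\varepsilon)\ge1+\tau K^2$. The last expression is then at least $\omega D-\tau K^2\omega^2$, and therefore

$$W_x^\top(v+\tau V_x)\ge\omega^2\qquad\text{for all } x\in B,\ v\in\mathcal P(x). \tag{9}$$

Thus $\dot W\le-\omega^2$ along solutions in $B$. The sets $\{x\in B:W(x)\le s\}$ with $s<\min_{\partial B}W$ are invariant, and $W\to0$ along every solution starting in them. This proves asymptotic stability.

If $f$ and $g$ are subanalytic, then $d$ is definable. By (S3), $d(s)\ge cs^N$ on $(0,1]$ for some positive integer $N$. Use $cs^N$ in place of $d$ in the definition of $\chi$. Then $W$ and $\omega$ are definable on $B$, and (S4) gives $M>1$ such that

$$\|x-x^*\|^M\le CW,\qquad W^M\le C\omega^2. \tag{10}$$

Hence $\dot W\le-cW^M$, so $W=O(t^{-1/(M-1)})$. The stated rate follows from (10). □

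**Remark 2.1:** The first and last terms of $W$ resemble Morrison's least squares merit function [16]. If $g$ is subanalytic, (S5) applied to $V$ shows that all rest points near $x^*$ are feasible. The isolation condition then says that no other feasible point near $x^*$ satisfies (7).

We next ask which constraints make isolation automatic at a strict local minimizer. We say that $g$ satisfies *condition* (T) at $x^*\in\mathcal F$ if the following holds.

> **(T)** For every definable arc $\gamma(s)\in\mathcal F$ with $\gamma(s)\to x^*$ as $s\downarrow0$, the vector $\gamma'(s)$ is orthogonal to $\mathcal N(\gamma(s))$ for all small $s>0$.

This is an arcwise form of Thom's condition from singularity theory [12, 15]. That condition asks for a stratification of $\mathcal F$ such that every limit of the spaces $\ker g_x(x_j)$ contains the tangent space of the stratum through the limit point. The next theorem shows that (T) is exactly what the flow needs.

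**Theorem 2.2** *Let $g$ be subanalytic and let $x^*\in\mathcal F$. The following statements are equivalent.*

1. *Condition (T) holds at $x^*$.*
2. *For every subanalytic $C^2$ objective $f$, the point $x^*$ is asymptotically stable if and only if it is a strict local minimizer of Problem 1.*

PROOF. Assume (T). Asymptotic stability implies strict local minimality by Theorem 2.1. Let $x^*$ be a strict local minimizer, and suppose that it is not an isolated rest point. By Remark 2.1 and (S2), some definable arc $\gamma$ of feasible rest points different from $x^*$ tends to $x^*$. By (7) and (T), $(f\circ\gamma)'(s)=0$ for small $s$. Thus $f(\gamma(s))=f(x^*)$, contrary to strictness. Theorem 2.1 now gives statement 2.

Conversely, suppose that (T) fails along an arc $\gamma$. By (S1), orthogonality then fails for all small $s$. Choose orthonormal coordinates $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ with origin $x^*$ and first axis along the limiting direction of the arc. After reparametrization,

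$$\gamma(s)=(s,\eta(s)),\qquad \eta(s)=o(s).$$

Each set $\mathcal N(x)$ is closed under multiplication by real numbers. Hence (S2) gives a definable selection $\xi(s)=(\xi_1(s),\xi_2(s))\in\mathcal N(\gamma(s))$ with

$$\xi_1(s)+\xi_2(s)^\top\eta'(s)=1. \tag{11}$$

For a large even integer $N$, put $y(s,z)=Ns^{-1}\xi_2(s)^\top(z-\eta(s))$ when $s>0$, and $y=0$ when $s\le0$. Near the origin define

$$f(s,z)=s^N(1+y+y^2)+\max(\|z\|^2-s^2,0)^3. \tag{12}$$

For $s>0$, the terms $s^Ny$ and $s^Ny^2$ are polynomials in $z$ whose coefficients are Puiseux series in $s$. These series have order greater than 2 when $N$ is large. Thus $f$ is definable and $C^2$ near the origin, and a semialgebraic $C^2$ cutoff extends it to $\mathbb R^n$. Since $1+y+y^2\ge3/4$, the origin is a strict local minimizer of $f$, even without constraints.

On the arc we have $y=0$, and the last term of (12) vanishes in a neighborhood of each point of the arc. Using (11), we obtain

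$$f_x(\gamma(s))=Ns^{N-1}\big(1-\xi_2^\top\eta',\ \xi_2\big)=Ns^{N-1}\xi(s)\in\mathcal N(\gamma(s)).$$

So $\gamma(s)$ is a rest point for all small $s$, and $x^*$ is not asymptotically stable. □

Condition (T) holds in the following situations.

**Corollary 2.1** *Let $f$ and $g$ be subanalytic and let $x^*\in\mathcal F$. Suppose that each feasible point $\bar x\ne x^*$ near $x^*$ has a neighborhood on which either $g_x$ has constant rank or the gradients of $g_1,\dots,g_m$ are pairwise orthogonal. Then (T) holds at $x^*$, and $x^*$ is asymptotically stable if and only if it is a strict local minimizer. This applies in particular in each of the following cases:*

1. *$m=1$;*
2. *LICQ fails at no feasible point near $x^*$, except possibly at $x^*$;*
3. *the constraints depend on disjoint groups of variables.*

PROOF. Let $w=-(g_x^\top)^+f_x$, so that $L_x(x,w(x))=p(x)$. We first show that, for each $\bar x$ as in the statement,

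$$\sum_i|w_i(x)g_i(x)|\to0\qquad\text{as } x\to\bar x. \tag{13}$$

Under constant rank, $w$ is continuous and (13) is clear. Under orthogonality, $w_i=0$ where the gradient $g_{ix}$ vanishes, and $|w_i|\le\|f_x\|/\|g_{ix}\|$ elsewhere. By (S5), $|w_ig_i|\le\|f_x\|\,|g_i|^{1-\nu}$, which again gives (13).

Let $x^*$ be a strict local minimizer that is not an isolated rest point. By Remark 2.1 and (S1), the values of $f-f(x^*)$ at nearby feasible rest points fill an interval $(0,\varepsilon)$. By (13) and (S2), there is a definable curve $(x(s),u(s))$, with $x(s)$ bounded, such that

$$|f(x(s))-f(x^*)-s|\le s^2,\qquad \|L_x(x(s),u(s))\|\le s,\qquad \sum_i|u_i(s)g_i(x(s))|\le s^2.$$

The first inequality and (S3) give $(f\circ x)'(s)\to1$. The other two and (S3) give

$$(f\circ x)'(s)=L_x^\top x'(s)-\sum_iu_i(s)(g_i\circ x)'(s)=o(1)+O(s),$$

a contradiction. Hence statement 2 of Theorem 2.2 holds, and so does (T). □

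**Remark 2.2:** Thom stratifications are known to exist for a single analytic or subanalytic function [12, 15]. Condition (13) is the complementarity requirement of [5], and the argument along a curve follows the usual proof of the Łojasiewicz inequality [14].

The proof in [21] actually yields exponential stability. We now determine when this stronger property holds. By the *second order sufficient conditions* at a feasible point $x^*$ we mean that, for some $u^*$,

$$L_x(x^*,u^*)=0,\qquad v^\top L_{xx}(x^*,u^*)v>0\quad\text{for all } v\in T\setminus\{0\}, \tag{14}$$

where $T=\ker g_x(x^*)$.

**Theorem 2.3** *Let $g$ be real analytic, let $f$ be of class $C^4$, and let $x^*\in\mathcal F$. The following statements are equivalent.*

1. *$x^*$ is exponentially stable.*
2. *$x^*$ is asymptotically stable, and $\int_0^\infty\|x(t)-x^*\|^2dt<\infty$ for all solutions starting near $x^*$.*
3. *$g_x$ has constant rank in a neighborhood of $x^*$, and (14) holds.*

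*The implication from 3 to 1 requires only $f,g\in C^2$.*

PROOF. Assume statement 3. Then $Q$ and $\phi$ are $C^1$ near $x^*$. Since $Qg_x^\top=0$, we have $p(x)=Q(x)L_x(x,u^*)$. Differentiation at $x^*$ gives

$$H:=-\phi_x(x^*)=Q(x^*)L_{xx}(x^*,u^*)+\tau g_x(x^*)^\top g_x(x^*). \tag{15}$$

In the splitting $T\oplus T^\perp$, this matrix is block upper triangular. Its diagonal blocks represent the restriction of the form $L_{xx}(x^*,u^*)$ to $T$ and that of $\tau g_x^\top g_x$ to $T^\perp$. Both are symmetric positive definite, and statement 1 follows by linearization.

Statement 1 clearly implies statement 2. Assume statement 2. By Theorem 2.1, $x^*$ is a strict local minimizer and an isolated rest point. Put $r=\operatorname{rank}g_x(x^*)$. We derive statement 3 in three steps.

*Step 1: the feasible set is locally a manifold of dimension $n-r$.*

An orthogonal transformation of $\mathbb R^m$ does not change $\phi$. We may therefore write $g=(g_I,g_J)$, with Jacobians $G_I$ and $G_J$, where $G_I(x^*)$ has $r$ independent rows and $G_J(x^*)=0$. Put $\delta(x)=\|G_J(x)\|$. Near $x^*$ we have $\delta(x)=O(\|x-x^*\|)$ and $\|G_I^\top y\|\ge\delta(x)\|y\|$ for all $y$.

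Let $E=\|g_J\|^2-\|g_I\|^2$. When $\dot E$ is computed from (6), the cross terms cancel, leaving

$$\dot E=2\tau\big(\|G_I^\top g_I\|^2-\|G_J^\top g_J\|^2\big)\ge-2\tau\delta^2E.$$

Hence

$$E(x(t))\ge E(x(0))\exp\Big(-2\tau\int_0^t\delta(x(s))^2ds\Big).$$

By statement 2, the integral stays bounded and $E(x(t))\to0$. Thus $E\le0$ near $x^*$, and $\mathcal F$ coincides locally with the manifold $\{g_I=0\}$.

*Step 2: the rank is constant.*

Choose analytic coordinates $(y,z)$ centered at $x^*$ with $y=g_I$, so that $\mathcal F=\{y=0\}$ locally. Condition (7) is invariant under this change of coordinates. The rank of $g_x$ is $r+\operatorname{rank}\partial_zg_J$.

Suppose that some component $\eta$ of $g_J$ depends on $z$. Choose $v$ such that $\eta(sv,z)$ depends on $z$, and expand

$$\eta(sv,z)=\sum_{i\ge0}s^i\eta_i(z).$$

Let $\kappa=\eta_i$ be the first nonconstant coefficient. Then $s^{-i}\partial_z\eta(sv,z)\to\kappa_z(z)$ as $s\to0$. The row space of the Jacobian of $g$ at $(sv,z)$ contains all vectors $(a,0)$, and hence also $(0,s^{-i}\partial_z\eta(sv,z))$. Therefore

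$$(a,\lambda\kappa_z(z))\in\mathcal N(0,z)\qquad\text{for all } a\in\mathbb R^r,\ \lambda\in\mathbb R. \tag{16}$$

The analytic function $\kappa$ is nonconstant on every neighborhood of $0$. By Sard's theorem, there are points $z_j\to0$ such that each $\kappa(z_j)$ is a regular value different from $\kappa(0)$. Let $\hat z_j$ minimize $f(0,z)$ subject to $\kappa(z)=\kappa(z_j)$ in a fixed small closed ball. Then $f(0,\hat z_j)\le f(0,z_j)\to f(x^*)$, so strict minimality gives $\hat z_j\to0$. Also $\hat z_j\neq0$.

For large $j$, the Lagrange multiplier rule gives $\partial_zf(0,\hat z_j)=\lambda_j\kappa_z(\hat z_j)$. By (16) and (7), the points $(0,\hat z_j)$ are rest points. This contradicts the isolation of $x^*$. Thus $\partial_zg_J\equiv0$, and the rank equals $r$ near $x^*$.

*Step 3: condition (14) holds.*

Now $p$ is continuous near $x^*$. So $p(x^*)=0$, and a multiplier $u^*$ exists. Write $\mathcal F$ as a graph over $\zeta\in T$, and let $\tilde f(\zeta)$ be the restriction of $f$ to it. On $\mathcal F$, the flow is the Riemannian gradient flow

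$$\dot\zeta=-S(\zeta)\tilde f_\zeta(\zeta),$$

where $S$ is analytic and $S(0)=I$. The Hessian $A=\tilde f_{\zeta\zeta}(0)$ represents $L_{xx}(x^*,u^*)$ on $T$ and is positive semidefinite.

Suppose that $Z=\ker A\ne\{0\}$, and let $\Pi$ be the orthogonal projector onto $Z$. By the center manifold theorem [7], there is a locally invariant $C^2$ graph over $Z$ on which $\zeta=z+O(\|z\|^2)$, where $z=\Pi\zeta$. On this graph,

$$\tilde f_\zeta=O(\|z\|^2),\qquad \Pi\tilde f_\zeta=\tfrac12\Pi D^3\tilde f(0)[z,z]+O(\|z\|^3).$$

Since $0$ is a local minimizer, the cubic form $D^3\tilde f(0)[z,z,z]$ vanishes on $Z$. By polarization, $\Pi D^3\tilde f(0)[z,z]=0$ for $z\in Z$. It follows that $\|\dot z\|\le C\|z\|^3$.

By stability, a solution starting on the graph near $0$ remains on it. If $z(0)\ne0$, it satisfies

$$\|x(t)-x^*\|^2\ge\|z(t)\|^2\ge\big(\|z(0)\|^{-2}+2Ct\big)^{-1}.$$

This contradicts statement 2. Hence $A$ is positive definite. □

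**Remark 2.3:** Under the hypotheses of Theorem 2.3, there is a gap between the possible rates. If $x^*$ is asymptotically but not exponentially stable, then some solutions starting arbitrarily close to it fail to be $O(t^{-\alpha})$ for every $\alpha>1/2$. Test 3 in Section 5 shows that $\alpha=1/2$ occurs. Under statement 3, $u^0$ is continuous near $x^*$, so $u^0(x(t))$ tends to the multiplier of least norm. Thus Theorem 2.1 of [21] is recovered as a special case.

We close this section with a global statement that allows solutions to pass through singular points.

**Theorem 2.4** *If $g$ is subanalytic, every cluster point of a bounded solution on $[0,\infty)$ is a rest point.*

PROOF. By (6), $V(x(t))$ decreases to a limit $V_\infty$. Cover the compact cluster set by finitely many neighborhoods from (S5). This gives $\|V_x\|\ge(V-V_\infty)^\nu$ for large $t$. As long as $V>V_\infty$,

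$$\frac{d}{dt}(V-V_\infty)^{1-\nu}\le-(1-\nu)\tau\|V_x\|.$$

If $V$ reaches $V_\infty$, then $V_x=0$ from that time on. In both cases $\int_0^\infty\|V_x\|\,dt<\infty$. Since $f$ is bounded along the solution, (6) also gives $\int_0^\infty\pi^2dt<\infty$.

If a cluster point were not a rest point, the lower semicontinuous function $\pi^2+\|V_x\|$ would have a positive lower bound on a ball around it. The solution has bounded speed, so it would spend infinite time in that ball. This is impossible. □

## 3 The algorithm

The two level scheme in [21, equation (22)] is

$$x_{k+1}=x_k+h_k[I+\theta h_kH_k]^{-1}\phi(x_k),\qquad H_k=-\phi_x(x_k), \tag{17}$$

where $\theta\in[0,1]$. Near a singular point, $\phi_x$ may be unbounded or undefined. We therefore cap this term, and we also allow errors in the computation.

**Algorithm GFC (gradient flow with a cap):**

1. Choose $\theta\in[0,1]$, step sizes $h_k>0$ and a starting point $x_0$. Set $k=0$.
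2. If $\phi$ is differentiable at $x_k$ and $\|\phi_x(x_k)\|\le h_k^{-1/2}$, put $H_k=-\phi_x(x_k)$. Otherwise put $H_k=0$.
3. Compute
$$x_{k+1}=x_k+h_k[I+\theta h_kH_k]^{-1}\phi(x_k)+e_k,$$
where the error satisfies $\|e_k\|\le h_k^{3/2}$. Increase $k$ by one and go to Step 2.

For $\theta=0$ and $e_k=0$, this is exactly (17). Small-step approximations are known to inherit attractors of differential inclusions [6]. The function (8) gives a direct proof here, together with rates.

**Theorem 3.1** *Let $x^*$ be a local minimizer and an isolated rest point. There are a neighborhood $U$ of $x^*$ and $\bar h>0$ such that Algorithm GFC is well defined and has the following properties whenever $x_0\in U$ and all $h_k\le\bar h$.*

1. *If $h_k\to0$ and $\sum h_k=\infty$, then $x_k\to x^*$.*
2. *If $f$ and $g$ are subanalytic, there are $\alpha,C>0$ such that $h_k=\bar h(k+1)^{-1/2}$ gives $\|x_k-x^*\|=O(k^{-\alpha})$, and a constant step $h$ gives $\limsup_k\|x_k-x^*\|\le Ch^\alpha$.*

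PROOF. Take $B$, $W$ and $\omega$ from the proof of Theorem 2.1. Fix $0<s_0<\min_{\partial B}W$ and put $U=\{x\in B:W(x)\le s_0\}$. For $0<s\le s_0$, let

$$\mu(s)=\min\{\omega(x)^2:x\in B,\ W(x)\ge s\}>0.$$

Let $x_k\in U$ and $\bar h\le1/4$. Since $\|\theta h_kH_k\|\le h_k^{1/2}\le1/2$, the step is defined, and

$$x_{k+1}-x_k=h_k\phi(x_k)+O(h_k^{3/2}).$$

For small $\bar h$, the segment from $x_k$ to $x_{k+1}$ lies in $B$. Write $W_k=W(x_k)$. Taylor's formula and (9), with $v=p(x_k)$, give a constant $C_1$ such that

$$W_{k+1}\le W_k-h_k\omega(x_k)^2+C_1h_k^{3/2}. \tag{18}$$

Fix $s\in(0,s_0]$ and suppose that

$$2C_1h_k^{1/2}\le\mu(s/2),\qquad 2C_1h_k^{3/2}\le s. \tag{19}$$

Then (18) gives

$$W_{k+1}\le\begin{cases}W_k-\tfrac12h_k\,\mu(s/2),&\text{if } W_k\ge s/2,\\ s,&\text{if } W_k<s/2.\end{cases} \tag{20}$$

Choose $\bar h$ so that (19) holds with $s=s_0$. Then all iterates remain in $U$.

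In statement 1, (19) eventually holds for each fixed $s$. By (20) and $\sum h_k=\infty$, the sequence $W_k$ reaches $[0,s]$ and stays there. Hence $W_k\to0$ and $x_k\to x^*$.

In statement 2, (10) gives $\mu(s)\ge cs^M$. For a constant step, after reducing $\bar h$ if necessary, (19) holds with $s=Ch^{1/(2M)}\le s_0$ and $C$ large. So $\limsup W_k\le Ch^{1/(2M)}$.

For $h_k=\bar h(k+1)^{-1/2}$, take $s=j^{-1/(8M)}$ with $j$ large. Then (19) holds for all $k\ge j$, and

$$\tfrac12\mu(s/2)\sum_{k=j}^{2j-1}h_k\ge cj^{3/8}>s_0.$$

By (20), $W_k\le j^{-1/(8M)}$ for all $k\ge2j$. Both estimates in statement 2 now follow from (10). □

**Remark 3.1:** Isolation cannot be dropped, however small the positive error tolerances are. If $\bar x$ is any rest point, there are points arbitrarily close to it at which $\phi$ is arbitrarily small. Choose the $x_k$ among them, converging to $\bar x$ sufficiently fast, and define $e_k$ by Step 3. For $h_k\le1/4$,

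$$\|e_k\|\le\|x_{k+1}-\bar x\|+\|x_k-\bar x\|+2h_k\|\phi(x_k)\|,$$

which can be made smaller than any prescribed positive sequence. The resulting run converges to $\bar x$.

In the exponentially stable case of Theorem 2.3, neither the cap nor vanishing steps are needed. The next theorem replaces LICQ in [21, Theorem 3.1] by constant rank and makes the step restrictions explicit. Its second part uses the standard argument for pseudo-transient continuation [13].

**Theorem 3.2** *Let $f,g\in C^3$. Suppose that $g_x$ has constant rank near $x^*\in\mathcal F$ and that (14) holds. Let $\lambda_{\max}$ be the largest eigenvalue of (15). For $x_0$ sufficiently close to $x^*$, the scheme (17) has the following properties.*

1. *If $0<\underline h\le h_k\le\bar h$ and $(1-2\theta)\bar h\lambda_{\max}<2$, then $x_k\to x^*$ linearly. For a constant step with $(1-2\theta)h\lambda_{\max}>2$, the fixed point $x^*$ is unstable.*
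2. *If $\theta=1$ and $h_k\|\phi(x_k)\|\ge1$ whenever $\phi(x_k)\ne0$, then $x_k\to x^*$ quadratically.*

PROOF. The field $\phi$ is $C^2$ near $x^*$. Put $\epsilon_k=x_k-x^*$ and

$$\|v\|_*^2=\|Q(x^*)v\|^2+K^2\|(I-Q(x^*))v\|^2.$$

In this norm, the block diagonal part of $H$ is self-adjoint and positive definite, and the off-diagonal block has norm $O(1/K)$.

*Case 1.* Uniformly for $h_k\in[\underline h,\bar h]$,

$$\epsilon_{k+1}=R(h_k)\epsilon_k+O(\|\epsilon_k\|^2),\qquad R(h)=I-h(I+\theta hH)^{-1}H.$$

An eigenvalue $\lambda>0$ of $H$ gives the eigenvalue $1-h\lambda/(1+\theta h\lambda)$ of $R(h)$. Its modulus is less than one exactly when $(1-2\theta)h\lambda<2$. Thus, for large $K$, we have $\sup_{\underline h\le h\le\bar h}\|R(h)\|_*<1$, which proves linear convergence. If $(1-2\theta)h\lambda_{\max}>2$, the derivative of the iteration map has an eigenvalue below $-1$, and $x^*$ is unstable.

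*Case 2.* For large $K$ and $x_k$ near $x^*$, we have $\langle H_kv,v\rangle_*\ge c\|v\|_*^2$. Hence $\|(I+h_kH_k)^{-1}\|_*\le(1+ch_k)^{-1}$. By (17),

$$(I+h_kH_k)\epsilon_{k+1}=\epsilon_k+h_k\big(H_k\epsilon_k+\phi(x_k)\big),$$

and the bracket is $O(\|\epsilon_k\|^2)$. Near $x^*$, the field vanishes only at $x^*$. For $x_k\ne x^*$ we therefore have $1/h_k\le\|\phi(x_k)\|\le C\|\epsilon_k\|_*$, and so $\|\epsilon_{k+1}\|_*\le C\|\epsilon_k\|_*^2$. □

## 4 Inequality constraint considerations

Let **Problem 2** be Problem 1 with the additional constraints $c_i(x)\le0$, $i=1,\dots,l$. Instead of the barrier used in [21], we introduce squared slack variables, as in [19]:

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad c_i(x)+z_i^2=0,\quad i=1,\dots,l. \tag{21}$$

The next result requires neither strict complementarity nor the existence of multipliers at the solution.

**Corollary 4.1** *Let the data of Problem 2 be subanalytic and $C^2$. Let $x^*$ be feasible and put $z_i^*=\sqrt{-c_i(x^*)}$. Suppose that the problem has only one constraint, or that LICQ holds at all feasible points near $x^*$ other than $x^*$. Then $(x^*,z^*)$ is asymptotically stable for the flow of (21) if and only if $x^*$ is a strict local minimizer of Problem 2. In this case Theorem 3.1 applies.*

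PROOF. Each feasible $x$ near $x^*$ lifts to a feasible point $(x,z)$ of (21) near $(x^*,z^*)$, and near this point $x=x^*$ forces $z=z^*$. So strict local minimality is the same for the two problems.

At a feasible point of (21), any linear relation among the constraint gradients has zero coefficients for the constraints with $z_i\ne0$. Hence LICQ for Problem 2 implies LICQ for (21). Corollary 2.1 completes the proof. □

## 5 Test problems

The following problems are treated analytically. Each has $x^*=0$ as its unique solution.

**Test 1.** Consider

$$\min\ x_1\quad\text{subject to } x_2^2-x_1^3=0.$$

The feasible set has a cusp at $x^*$, and no Lagrange multiplier exists there. Nevertheless, $x^*$ is asymptotically stable by Corollary 2.1. Both the flow and Algorithm GFC, with the decreasing steps of Theorem 3.1(2), converge locally at algebraic rates. By Theorem 2.3, $x^*$ is not exponentially stable.

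**Test 2.** Consider

$$\min\ x_1^2\quad\text{subject to } x_2=0,\quad x_1x_2=0.$$

Condition (14) holds at $x^*$. For $x_2\ne0$, the Jacobian is invertible, so $p=0$ and the flow is

$$\dot x_1=-\tau x_1x_2^2,\qquad \dot x_2=-\tau(1+x_1^2)x_2.$$

If $x_2(0)\ne0$, then $0<|x_2(t)|\le|x_2(0)|e^{-\tau t}$. Consequently,

$$\lim_{t\to\infty}|x_1(t)|\ge|x_1(0)|\exp\big(-x_2(0)^2/2\big).$$

Thus the classical solution from almost every starting point converges to a feasible point that is not a minimizer. Here $\mathcal N(x)=\mathbb R^2$ on $\mathcal F$, and (T) fails. LICQ therefore cannot simply be deleted from [21, Theorem 2.1], even for polynomial data and classical solutions.

**Test 3.** Consider

$$\min\ x_1^2+x_2^2\quad\text{subject to } x_1x_2=0.$$

Put $\rho=\|x\|^2$. For $0<\rho\le1$, a direct computation gives

$$\dot\rho=-\frac{4(x_1^2-x_2^2)^2}{\rho}-4\tau x_1^2x_2^2\le-\min(4,\tau)\rho^2.$$

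So all solutions starting near $x^*$ are $O(t^{-1/2})$. On the diagonal $x_1=x_2=s$, the flow reduces to $\dot s=-\tau s^3$, with solution

$$s(t)=s(0)\big(1+2\tau s(0)^2t\big)^{-1/2}.$$

The threshold $1/2$ in Remark 2.3 is therefore attained.

## 6 Conclusion

We have given necessary and sufficient conditions for the local convergence of the gradient flow of [21]. For $C^2$ data, asymptotic stability of a feasible point is equivalent to local minimality together with isolation among the rest points. For subanalytic data, condition (T) is the weakest assumption on the constraints that guarantees this at every strict local minimizer. For analytic constraints and $C^4$ objectives, exponential stability is equivalent to constant rank together with the second order sufficient conditions. With a cap and small, vanishing, nonsummable steps, the discrete scheme converges locally at every asymptotically stable feasible point. The exponents in the algebraic upper bounds depend on the problem and are not computed here. Convergence to an individual non-isolated minimizer and the barrier flow of [21] are not treated.
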